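\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=24mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\cR}{\mathcal R}

\title{Perfect hashing beats the probabilistic bound by $e^{-2q}/200$ for every $q\ge3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $R_q$ be the optimal asymptotic rate of perfect $q$-hash codes, let $p_q=q!/q^q$, and let $B_q=-\log_2(1-p_q)/(q-1)$ be the probabilistic lower bound. Li and Shi proved that $R_q-B_q\ge e^{-(2+\eta)q}$ for each $\eta>0$ once $q$ exceeds an unspecified threshold. Their explicit increments, which hold for all $q\ge3$, are superexponentially small for prime $q$. We remove both $\eta$ and the threshold by proving that $R_q\ge B_q+e^{-2q}/200$ for every $q\ge3$. We also show that $R_q\ge B_q+p_q^2/12$ for all sufficiently large $q$, and that the constant $1/12$ can be raised to $1/(2\ln2)-o(1)$ as $q\to\infty$ through the powers of a fixed prime. The exponent $-2$ itself is not improved. The proofs use noisy binary simplex codes, a density recursion for repulsive gases, and a combinatorial sieve.
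\end{abstract}

\section{Introduction}

Let $q\ge2$. A coordinate \emph{separates} $q$ words over $[q]=\{1,\dots,q\}$ if the words take $q$ different values there. A code $C\subseteq[q]^N$ is a \emph{perfect $q$-hash code} if any $q$ distinct codewords are separated by some coordinate. We write $M(N,q)$ for the largest size of such a code and study
\[R_q=\limsup_{N\to\infty}\frac{\log_2M(N,q)}N .\]

\subsection{Earlier bounds}

Put $p_q=q!/q^q\sim\sqrt{2\pi q}\,e^{-q}$. The classical bounds \cite{FK,Ko} are
\[B_q:=-\frac{\log_2(1-p_q)}{q-1}\le R_q\le qp_q .\]
The upper bound is known not to be sharp for large $q$ \cite{GR}. K\"orner and Marton \cite{KM} improved the lower bound for $q=3$ by concatenation. That case was recently improved again by Yuan and Zhu \cite{YZ}, Bhandari and Khetan \cite{BK}, and Sun and Ge \cite{SG}. Xing and Yuan \cite{XY} showed that $R_q>B_q$ for several small $q$ and for all large $q$, with an increment of order $p_q^3$.

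The work closest to ours is that of Li and Shi \cite{LS}, who proved two kinds of estimates. Their Theorem~1.1 gives $R_q>B_q$ for every $q\ge3$, with an explicit increment of size $\exp(-(2+o(1))q^2)$. Their refinement of it gives $\exp(-(1+o(1))q^2/\ln q)$ along the primes. Their Theorem~1.2 gives the far larger increment $e^{-(2+\eta)q}$, but only for $q\ge q_0(\eta)$. The threshold is not specified, because the proof uses an asymptotic count of additive triples of bijections \cite{EMM,Eb}. Effective thresholds are among the questions raised in \cite[Section 8]{LS}.

\subsection{Main results}

Our first theorem reaches the larger scale for every alphabet size.

\begin{theorem}\label{thm:all}
For every integer $q\ge3$,
\[R_q\ge B_q+\frac{e^{-2q}}{200}.\]
\end{theorem}

The proof uses no asymptotic counting. It needs finitely many numerical values: eleven evaluations of a three-term recurrence, and eight entries of \cite[Table 3]{LS}. For several small $q$, including $q=3$, better bounds are known.

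If a threshold is allowed, we gain a further factor of order $q$.

\begin{theorem}\label{thm:large}
For all sufficiently large integers $q$, we have $R_q\ge B_q+p_q^2/12$.
\end{theorem}

For powers of a fixed prime, the constant can be raised from $1/12$ to $1/(2\ln2)=0.721\ldots$, up to $o(1)$.

\begin{theorem}\label{thm:power}
Fix a prime $s$. As $q\to\infty$ through the powers of $s$,
\[R_q\ge B_q+\Bigl(\frac1{2\ln2}-o(1)\Bigr)p_q^2=-\frac{\log_2(1-qp_q)}{q(q-1)}-o(p_q^2).\]
\end{theorem}

All three increments have the form $e^{-2q+O(\ln q)}$. We therefore do not settle whether $\liminf q^{-1}\ln(R_q-B_q)>-2$, which is Problem~8.1 of \cite{LS}.

We work in the concatenation framework of \cite{KM,XY}. From \cite{LS} we take the use of long inner codes with many dependent triples, and the observation that the gain comes from the sum of the symbols in a separated column. Theorem~\ref{thm:all} requires a substitute for this sum when $q$ has no small quotient, for instance when $q$ is prime. We let each symbol be a noisy observation of one bit of a simplex codeword. For odd $q$, the parity of the $q$ bits in a separated column then still has bias about $1/e$. A related parity constraint on biased bits was used for $(q,3)$-hashing in \cite{YZ}. The fixed-order Bonferroni argument of \cite{LS} is replaced in Theorem~\ref{thm:large} by the recursion of Michelen and Perkins \cite{MP}, and in Theorem~\ref{thm:power} by a sieve that stops at the first linear dependence.

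Section~\ref{sec:pre} contains the common tools. Sections~\ref{sec:all}, \ref{sec:large} and~\ref{sec:power} prove the three theorems and can be read independently. Section~\ref{sec:end} lists open questions.

\section{Preliminaries}\label{sec:pre}

We write $p=p_q$. Stirling's formula gives $p^2\ge2\pi qe^{-2q}$. Also $p_{q+1}\le p_q/2$, so $qp_q$ is decreasing for $q\ge2$.

\subsection{The concatenation inequality}

Let $\mu$ be a distribution on words of length $\ell$ over $q$ symbols. Let $F(\mu)$ be the probability that no coordinate separates $q$ independent samples from $\mu$. The next lemma is a weighted form of \cite[Lemma 2.3]{XY}.

\begin{lemma}\label{lem:concat}
If $F(\mu)\le(1-p)^\ell e^{-\Delta}$ with $\Delta>0$, then
\[R_q\ge B_q+\frac{\Delta}{\ell(q-1)\ln2}.\]
The hypothesis holds, in particular, if $F(\mu)\le(1-p)^\ell-\Delta$.
\end{lemma}

\begin{proof}
Let $F=F(\mu)$, and sample $M=\lfloor F^{-k/(q-1)}\rfloor$ independent words from $\mu^{\otimes k}$. The expected number of nonseparated $q$-sets of samples is at most $M^qF^k/q!\le M/2$. Deleting a sample from each of them leaves, for some outcome, a perfect hash code of length $k\ell$ with at least $M/2$ words. Let $k\to\infty$. The last assertion follows from $1-\Delta\le e^{-\Delta}$.
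\end{proof}

\subsection{Sums of balanced vectors}

Let $G$ be an abelian group of order $q$, and let $\Gamma$ be a quotient of order $g=q/r$ in which the images of the elements of $G$ sum to zero. Call a vector in $\Gamma^q$ \emph{balanced} if it contains every element $r$ times. Let $V,V_1,V_2,\dots$ be independent uniform balanced vectors. For $u\in\widehat\Gamma^q$, the number $\lambda(u)=\E\prod_au_a(V_a)$ is real, since $-V$ is distributed as $V$. Put
\[K_j(\Gamma)=\sum_{u\in\widehat\Gamma^q}\lambda(u)^j=g^q\,\Prb(V_1+\dots+V_j=0).\]

\begin{lemma}\label{lem:K}
We have $K_2(\Gamma)\le\min\{1/p,(q+1)^g\}$, and $K_2(\Gamma)\le2^{-q/2}/p$ if $r\ge2$. As $q\to\infty$, uniformly in $G$, $\Gamma$ and $j\ge4$,
\[K_3(\Gamma)=(e^{-1/(2r)}+o(1))g,\qquad K_j(\Gamma)=(1+o(1))g .\]
\end{lemma}

\begin{proof}
We have $K_2=g^q/\binom q{r,\dots,r}=p_r^g/p$. The multinomial coefficient here is the largest of at most $(q+1)^g$ coefficients with sum $g^q$, and $p_r\le2^{1-r}$. This gives the bounds for $K_2$.

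The estimate for $K_3$ is \cite[Lemma 2.5]{LS}, a consequence of \cite[Theorem 1.3]{Eb}. It is stated there for $K_3p^3$, the probability that all three coordinates of the code $\{(x,y,z)\in G^3:x+y+z\mapsto0\in\Gamma\}$ separate $q$ random words.

By \cite[Theorem 1.4]{Eb}, there are $(1+O(1/q))q!^4/q^{q-1}$ quadruples of bijections $[q]\to G$ with sum zero. Thus $\sum_{u\in\widehat G^q}\lambda(u)^4=q+O(1)$, and the nonconstant $u$ contribute $O(1)$. Multiplying all entries of $u$ by one character of $G$ preserves $|\lambda(u)|$. Hence the nonconstant $u\in\widehat\Gamma^q$ contribute $O(g/q)$. The $g$ constant ones have $\lambda(u)=1$, and $|\lambda|\le1$ everywhere.
\end{proof}

\subsection{An entropy bound}

A code is \emph{pairwise uniform} if any two coordinates of a uniform codeword are independent and uniform. Li and Shi derived the following bound by the entropy method of Luria \cite{Lu}.

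\begin{lemma}[{\cite[Lemma 2.6]{LS}}]\label{lem:entropy}
Fix $h\ge3$. Any $h$ coordinates of a pairwise uniform code all separate $q$ independent uniform codewords with probability at most $p^he^{o(q)}$, uniformly in the code and the coordinates.
\end{lemma}

\section{Proof of Theorem~\ref{thm:all}}\label{sec:all}

In the first two subsections, $q=12$ or $q\ge14$. The other values are treated at the end.

\subsection{Noisy bits}

A \emph{profile} is a vector $m\in[-1,1]^q$ with sum zero. It turns a bit $x\in\{\pm1\}$ into the symbol $c\in[q]$ with probability $(1+m_cx)/q$. If bits $x_1,\dots,x_q$ are converted independently, the resulting symbols are distinct with probability
\begin{equation}\label{eq:f}
f(x)=p\sum_{S\subseteq[q]}\lambda_{|S|}\prod_{i\in S}x_i,\qquad\text{where}\quad \prod_c(1+m_ct)=\sum_k\binom qk\lambda_kt^k .
\end{equation}
Let $m(a)$ have $a$ entries $-1$ and $b=q-a$ entries $\theta=a/b$. We use two profiles $m,m'$, with coefficients $\lambda_k,\lambda'_k$:
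\begin{itemize}
\item if $4\mid q$, then $m=m'=m(q/2)$;
\item if $q$ is odd, then $m=m'=\pm m((q-1)/2)$, with the sign that makes $\lambda_q>0$;
\item if $q\equiv2\pmod4$, then $m=m(q/2-1)$ and $m'=m(q/2)$.
\end{itemize}
In every case $\lambda_q=\theta^b>0$.

The polynomial $E(t)=(1-t)^a(1+\theta t)^b$ satisfies $(1-t)(1+\theta t)E'=-q\theta tE$. So for $m(a)$ we have $\lambda_0=1$, $\lambda_1=0$ and
\begin{equation}\label{eq:rec}
(q-k)\lambda_{k+1}=k\bigl((1-\theta)\lambda_k-\theta\lambda_{k-1}\bigr)\qquad(1\le k\le q),
\end{equation}
where the left side is zero for $k=q$. Negating a profile multiplies $\lambda_k$ by $(-1)^k$.

\begin{lemma}\label{lem:profile}
Put $\rho=(b-a)/a$ and $\delta=3/((q-1)(q-3))$. Each of the above profiles satisfies
\[|\lambda_2|=\frac\theta{q-1},\quad|\lambda_k|\le\delta\ \ (3\le k\le q-3),\quad|\lambda_{q-2}|\le\frac{|\lambda_q|}{q-1},\quad|\lambda_{q-1}|=\rho|\lambda_q|\le\frac{0.74}{q-1}.\]
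Moreover, $f\le Dp$ and $\sum_{k\ge1}\binom qk\lambda_k^2\le D-1$ with $D=\sqrt{2q}$. For odd $q$, one may take $D=0.761\sqrt{q+2}$.
\end{lemma}

\begin{proof}
It suffices to consider $m(a)$. By \eqref{eq:rec}, $|\lambda_{k+1}|\le\frac k{q-k}\max\{|\lambda_k|,|\lambda_{k-1}|\}$. This gives $|\lambda_k|\le\delta$ for $3\le k\le\lfloor q/2\rfloor+1$.

For larger indices, write \eqref{eq:rec} as
\[\lambda_{k-1}=\rho\lambda_k-(1+\rho)\frac{q-k}k\lambda_{k+1}.\]
Here $\rho$ is $0$, $2/(q-1)$ or $4/(q-2)$, so $\rho\le1/3$. Also $|\lambda_q|\le e^{-(b-a)}$. We obtain $\lambda_{q-1}=\rho\lambda_q$ and $\lambda_{q-2}=(\rho^2-\frac{1+\rho}{q-1})\lambda_q$, which give the two stated bounds. Next,
\[|\lambda_{q-3}|\le\frac{0.74\,(1+8/3)}{(q-1)(q-2)}\le\delta,\qquad|\lambda_{q-4}|\le\delta\bigl(\rho+(1+\rho)|\lambda_q|\bigr)\le\delta .\]
For $k\ge\lfloor q/2\rfloor+3$ we have $k\ge(1+\rho)q/2$. The two coefficients in the backward recurrence then have absolute values summing to at most one, which covers the remaining indices.

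Given that the symbols are distinct, the number of uniform input bits equal to $-1$ is $a+\mathrm{Bin}(b,(1-\theta)/2)$. Let $\phi_i$ be the value of $f/p$ at vectors with $a+i$ such bits; $f$ vanishes if there are fewer than $a$. Bayes' formula gives
\[\frac{\phi_{i+1}}{\phi_i}=\frac{a+i+1}{i+1}\cdot\frac{b-a}q\le1,\qquad\phi_0\le e^{-(b-a)/2}\,2^q\Big/\binom qa .\]
The values of $D$ follow from $\binom{2k}k\ge4^k/\sqrt{\pi(k+1/2)}$. Finally, Parseval's identity gives $\sum_{k\ge0}\binom qk\lambda_k^2=\E(f/p)^2\le D$.
\end{proof}

Define
\[M_3=\sum_{k\ge1}\binom qk\lambda_k(\lambda_k^2+3\lambda_k'^2),\qquad M_4=\sum_{k\ge1}\binom qk(\lambda_k^4+6\lambda_k^2\lambda_k'^2+\lambda_k'^4).\]

\begin{lemma}\label{lem:moments}
If $4\mid q$, then $M_3\ge2$ and $M_4\le9$. If $q$ is odd, then $M_3\ge0.06$ and $M_4\le0.24$. If $q\equiv2\pmod4$, then $M_3\ge0.15$ and $M_4\le1.32$.
\end{lemma}

\begin{proof}
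By Lemma~\ref{lem:profile}, all coefficients with $1\le k<q$ are at most $1/(q-1)$ in absolute value. These indices therefore contribute at most $8(D-1)/(q-1)^2$ to $M_4$. The index $q$ contributes at most $8$, $8e^{-4}$ and $1+6e^{-4}+e^{-8}$ in the three cases. The resulting bounds are largest at $q=12,15,14$, where they are below $9$, $0.24$ and $1.32$.

If $4\mid q$, then $M_3\ge4(1-\sqrt{2q}/(q-1))\ge2$. If $q\ge29$ is odd, then $\lambda_q\ge(14/15)^{15}$ and
\[\frac{M_3}4\ge\lambda_q^3\Bigl(1-q\rho^3-\frac{\binom q2}{(q-1)^3}\Bigr)-\frac{\binom q2}{(q+1)^3}-\delta(D-1)\ge0.0435-0.0151-0.0134=0.015 .\]
If $q\ge30$ and $q\equiv2\pmod4$, then $\lambda_q\ge(7/8)^{16}$, $\lambda_q'^2=1$ and $\lambda_{q-1}>0$. Hence
\[M_3\ge3\lambda_q-(1+e^{-2})\frac{2q}{(q-1)^2}-4\delta(\sqrt{2q}-1)\ge0.354-0.082-0.104>0.15 .\]
In both displays the subtracted terms decrease with $q$. For the remaining eleven values, evaluating \eqref{eq:rec} gives the following lower bounds.
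\begin{center}\small
\begin{tabular}{c|ccccccc|cccc}
\toprule
$q$&15&17&19&21&23&25&27&14&18&22&26\\
$M_3\ge$&0.061&0.08&0.08&0.09&0.09&0.10&0.10&0.20&0.23&0.25&0.27\\
\bottomrule
\end{tabular}
\end{center}
\end{proof}

\subsection{The inner distribution}

Let $H$ be a hyperplane of $\F_2^d$, with $n=2^{d-1}$ elements. The coordinates are the $\ell=2n-1$ nonzero vectors $v\in\F_2^d$. To sample a word, choose $z\in\F_2^d$ uniformly. In coordinate $v$, convert the bit $(-1)^{v\cdot z}$ into a symbol, using $m$ if $v\in H$ and $m'$ otherwise. The conversions are independent. Put $\bar p=p/(1-p)$ and $\tau=n\bar p$.

\begin{lemma}\label{lem:simplex}
Suppose that $\tau\le1/2$ and that
\[\Psi:=\frac{M_3\tau}{12}-\frac{5M_4\tau^2}{192}-3q\bar p>0 .\]
Then $R_q\ge B_q+\Psi p^2/((q-1)\ln2)$.
\end{lemma}

\begin{proof}
Sample $q$ words. Let $f_v$ be the probability that $v$ separates them, given their vectors $z$, and put $\gamma_v=(f_v-p)/(1-p)$. Then $F=(1-p)^\ell\,\E\prod_v(1-\gamma_v)$. With $D=\sqrt{2q}$, we have
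\[\E\gamma_v=0,\qquad-\bar p\le\gamma_v\le D\bar p,\qquad\E\gamma_v^2\le D\bar p^2 .\]
If $v$ is outside the span of some other coordinates, then $\gamma_v$ is independent of the corresponding variables. In particular, the $\gamma_v$ are pairwise independent.

Let $\Sigma_j$ be the sum of $\E\gamma_{v_1}\cdots\gamma_{v_j}$ over ordered $j$-tuples of distinct coordinates. For $j=3,4$, only tuples with sum zero contribute. By \eqref{eq:f}, such a tuple contributes $\bar p^j\sum_{k\ge1}\binom qk\prod_i\lambda_k^{(v_i)}$, where $\lambda^{(v)}$ is $\lambda$ or $\lambda'$ according as $v\in H$ or not. The sum over $k$ is at most $D$ in absolute value.

There are $(n-1)(n-2)$ zero-sum triples inside $H$, and $3n(n-1)$ with two entries outside $H$. There are at most $n^3$, $6n^3$ and $n^3$ zero-sum quadruples with zero, two and four entries outside $H$, and their contributions are nonnegative. Hence
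\begin{equation}\label{eq:Sigma}
\Sigma_3\ge\bar p^3(n^2M_3-6nD),\qquad\Sigma_4\le\bar p^4n^3M_4 .
\end{equation}

Put $\xi=\sum_v\gamma_v$ and $\zeta=\frac12\sum_v\gamma_v^2$. Since $\ln(1-\gamma)\le-\gamma-\gamma^2/2-\gamma^3/3$ for $\gamma<1$,
\[\prod_v(1-\gamma_v)\le e^{\ell\bar p^3/3}e^{-\xi-\zeta}.\]
We have $\xi\ge-\ell\bar p\ge-1$ and $e-8/3<5/96$. Therefore
\[e^{-\xi-\zeta}\le e^{-\xi}\Bigl(1-\zeta+\frac{\zeta^2}2\Bigr)\le1-\xi+\frac{\xi^2}2-\frac{\xi^3}6+\frac{5\xi^4}{96}-\zeta(1-\xi)+\frac e2\zeta^2 .\]
Here $\E\xi=0$ and $\E\xi^2/2=\E\zeta$. Let $\varepsilon=\ell D^2\bar p^3\le4q\tau\bar p^2$. Using $\ell\bar p\le1$ and $D\bar p\le0.001$, we find
\[\E\Bigl(\zeta\xi-\frac{\xi^3}6\Bigr)=\frac13\sum_v\E\gamma_v^3-\frac{\Sigma_3}6\le\frac\varepsilon3-\frac{\Sigma_3}6,\qquad\E\zeta^2\le\frac{1.001\,\varepsilon}4,\qquad\E\xi^4\le\Sigma_4+9.001\,\varepsilon .\]
For the last bound, at most $3\ell^2$ terms have the form $\gamma_u^2\gamma_v^2$, and at most $6\ell^2$ have the form $\gamma_u^2\gamma_v\gamma_{u+v}$. Each has expectation at most $D^2\bar p^4$, by pairwise independence and $2|\gamma_v\gamma_w|\le\gamma_v^2+\gamma_w^2$. The fourth powers contribute at most $D\bar p\,\varepsilon$, and the other terms with a repeated index have expectation zero.

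The multiples of $\varepsilon$ add up to at most $1.15\,\varepsilon$. Together with \eqref{eq:Sigma}, this gives
\[\ln\frac F{(1-p)^\ell}\le-\frac{M_3\tau^2\bar p}6+\frac{5M_4\tau^3\bar p}{96}+\Bigl(4.6q+D+\frac23\Bigr)\tau\bar p^2\le-2\tau\bar p\,\Psi .\]
Now apply Lemma~\ref{lem:concat}, noting that $\ell<2\tau/\bar p$.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $q=12$ or $q\ge14$. Choose $d$ so that $\tau\in[1/4,1/2)$ if $q$ is odd, and $\tau\in[1/8,1/4)$ if $q$ is even. We insert the bounds of Lemma~\ref{lem:moments} into $\Psi$. By concavity it suffices to check the endpoints of these intervals, and $3q\bar p$ is largest at the smallest $q$. In the three cases of Lemma~\ref{lem:moments}, $\Psi$ is at least
\[0.017-0.002,\qquad0.00085-0.00014,\qquad0.00097-0.00033 ,\]
respectively. So $\Psi\ge0.0006$, and Lemma~\ref{lem:simplex} gives
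\[R_q-B_q\ge\frac{0.0006\cdot2\pi}{\ln2}e^{-2q}>\frac{e^{-2q}}{200}.\]

For $q\in\{3,4,5,7,8,9,11,13\}$, the Reed--Solomon bounds of \cite[Table 3]{LS} exceed $B_q$ by more than $e^{-2q}/30$. The smallest ratio occurs at $q=13$, where the increment is about $1.9\cdot10^{-13}$.

It remains to treat $q=2s$ with $s\in\{3,5\}$. We use the code $C(q,s,2)$ of \cite{LS}, of length $\ell=s+1$ over $\F_s\times\{0,1\}$. The first components are the values of $s+1$ pairwise nonproportional linear forms at a uniform point of $\F_s^2$. The second components are independent uniform bits. Three given coordinates all separate with probability
\[t_3=q!\,s^{-2q}8^{-s}\Theta,\qquad\Theta=\sum\prod_{w\in\F_s^2}\frac1{\nu_w!}.\]
The sum is over multisets $\nu$ of $q$ points that meet every line in three given directions exactly twice. Any two distinct lines in the other $s-2$ directions form such a multiset, so $\Theta\ge(s-2)\binom s2+\binom{s-2}2s^2/2$. This gives $t_3\ge2.16p^3$ for $s=3$ and $t_3\ge1.64p^3$ for $s=5$.

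Four coordinates all separate with probability at most $2^{-s}t_3$, because the free bits of the fourth must split $s$ pairs. Pairwise uniformity and the Bonferroni inequalities now give
\[(1-p)^\ell-F\ge\binom\ell3(t_3-p^3)-\binom\ell42^{-s}t_3 ,\]
which is at least $4p^3$ for $s=3$ and $12p^3$ for $s=5$. By Lemma~\ref{lem:concat}, $R_6-B_6>10^{-6}$ and $R_{10}-B_{10}>1.5\cdot10^{-11}$. Both exceed $e^{-2q}/200$.
\end{proof}

\section{Proof of Theorem~\ref{thm:large}}\label{sec:large}

Here the coordinates are the edges of a complete graph, and the failure probability becomes the partition function of a repulsive gas.

\subsection{A partition function estimate}

Let $H$ be a finite abelian group with its uniform probability measure. Let $f\colon H\to[0,1]$ be an even function of mean $p$, and let $P_j$ be the $j$-fold convolution of $f/p$. For independent uniform $x_i\in H$, put
\[Z_n=\E\prod_{i<j\le n}(1-f(x_i-x_j)),\qquad\Xi(z)=\sum_{n\ge0}\frac{Z_nz^n}{n!}.\]

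\begin{lemma}\label{lem:gas}
Suppose that $L:=\|P_2\|_4=e^{o(q)}$ and $\sup_{j\ge3}P_j(0)=O(q)$ as $q\to\infty$. Fix $0<\beta<1$, and let $z=\beta e^\beta/p$. Then $z\Xi'(z)/\Xi(z)=(1+o(1))\beta/p$ and
\[\ln\Xi(z)=\frac{\beta+\beta^2/2}p+\sum_{j\ge3}\frac{(-\beta)^j}{2j}P_j(0)+o(1).\]
\end{lemma}

The recursion and the square-root contraction below are due to Michelen and Perkins \cite{MP}, who built on Weitz's method \cite{We}. We use them to extract the cycle terms $P_j(0)$.

\begin{proof}
All estimates are uniform for $\beta$ in any interval $[0,\beta_0]$ with $\beta_0<1$. For $\zeta\colon H\to[0,\infty)$, define $\Xi(\zeta)$ by replacing $z^n$ with $\prod_i\zeta(x_i)$ inside the expectation. Write $f_y=f(\cdot-y)$ and $\varrho_\zeta(y)=\Xi(\zeta(1-f_y))/\Xi(\zeta)\in(0,1]$. The derivative of $\ln\Xi$ at $\zeta$ in a direction $h$ is $\E_yh(y)\varrho_\zeta(y)$. Integrating along $\zeta(1-tf_x)$ gives
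\begin{equation}\label{eq:MP}
\ln\varrho_\zeta(x)=-\int_0^1\E_y\bigl[\zeta(y)f_x(y)\varrho_{\zeta(1-tf_x)}(y)\bigr]\,dt .
\end{equation}

Let $y_0,y_1,\dots$ be the random walk with uniform start and step density $f/p$. Let $t_0,t_1,\dots$ be independent and uniform on $[0,1]$. Define
\[\zeta_k=z\prod_{i<k}(1-t_if_{y_i}),\qquad\varrho_k=\varrho_{\zeta_k}(y_k),\qquad u_k=1-\zeta_k(y_{k+1})/z .\]
Let $\E_k$ denote expectation given $y_0,\dots,y_k,t_0,\dots,t_{k-1}$. With $\alpha=\beta e^\beta<e$, equation \eqref{eq:MP} becomes
\begin{equation}\label{eq:walk}
\ln\varrho_k=-\alpha\,\E_k[(1-u_k)\varrho_{k+1}].
\end{equation}
In particular, $e^{-\alpha}\le\varrho_k\le1$. The number $\bar\varrho=e^{-\beta}$ satisfies $\ln\bar\varrho=-\alpha\bar\varrho$.

We first estimate $u_k$. Note that $\|f\|_2\le p^{1/2}$, that $\|P_j\|_2\le p^{-1/2}$ for $j\ge1$, and that $\|P_j\|_4\le L$ for $j\ge2$. For $i<k$ we have $\E f(y_{k+1}-y_i)=pP_{k+2-i}(0)$. For $i<i'<k$, H\"older's inequality gives
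\[\E f(y_{k+1}-y_i)f(y_{k+1}-y_{i'})=p\,\E_y[fP_{k+1-i'}P_{i'-i+1}]\le p^{3/2}L^2 .\]
By the first two Bonferroni inequalities,
\begin{equation}\label{eq:u}
\E u_k=\frac p2\sum_{j=3}^{k+2}P_j(0)+O(k^2p^{3/2}L^2).
\end{equation}
Also $\E_ku_k\le p\sum_{i<k}P_2(y_k-y_i)$, and $\E P_2(y_k-y_i)^2\le\|P_{k-i}\|_2L^2$. Hence $\|\E_ku_k\|_2\le kp^{3/4}L$.

Next let $d_k=\|\sqrt{\varrho_k}-\sqrt{\bar\varrho}\|_2\le1$. The function $w\mapsto e^{-\alpha w^2/2}$ has Lipschitz constant $\vartheta=\sqrt{\alpha/e}<1$. It fixes $\sqrt{\bar\varrho}$, and by \eqref{eq:walk} it maps $(\E_k[(1-u_k)\varrho_{k+1}])^{1/2}$ to $\sqrt{\varrho_k}$. The triangle inequality in conditional $L^2$ gives
\[|\sqrt{\varrho_k}-\sqrt{\bar\varrho}|\le\vartheta\Bigl(\bigl(\E_k(\sqrt{\varrho_{k+1}}-\sqrt{\bar\varrho})^2\bigr)^{1/2}+\E_ku_k\Bigr).\]
Thus $d_k\le\vartheta(d_{k+1}+kp^{3/4}L)$. Iterating, we get $\|\varrho_k-\bar\varrho\|_2\le2d_k=O((k+1)p^{3/4}L)$.

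Finally, let $\mu_k=\E\varrho_k/\bar\varrho-1$. Then $\E\ln(\varrho_k/\bar\varrho)=\mu_k+O(d_k^2)$. Moreover, $|\E u_k(\varrho_{k+1}-\bar\varrho)|\le2(\E u_k)^{1/2}d_{k+1}$ and $\E u_k=O(kqp)$. Taking expectations in \eqref{eq:walk} therefore gives
\[\mu_k=-\beta\mu_{k+1}+\beta\,\E u_k+O((k+1)^2p^{6/5}).\]
The $\mu_k$ are bounded, so we may iterate and use \eqref{eq:u}:
\[\mu_0=\frac p{2(1+\beta)}\sum_{j\ge3}(-1)^j\beta^{j-1}P_j(0)+O(p^{6/5}).\]
Since $\Xi'(z)/\Xi(z)=\bar\varrho(1+\mu_0)$, the first assertion follows. We also have $\frac d{d\beta}\ln\Xi=(1+\beta)(1+\mu_0)/p$, and integration gives the second.
\end{proof}

\subsection{The complete graph code}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
If $q\not\equiv2\pmod4$, let $G=\Gamma$ be the product of the additive groups of the fields whose orders are the maximal prime powers dividing $q$, and let $r=1$. Otherwise let $\Gamma=\Z/(q/2)\Z$, $G=\Gamma\times\Z/2\Z$ and $r=2$. In both cases Lemma~\ref{lem:K} applies, with $g=q/r$.

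To sample a word of length $\binom n2$, choose $n$ independent uniform elements of $\Gamma$. In coordinate $ij$, with $i<j$, record the difference of the $i$th and $j$th elements, together with a fresh uniform bit if $r=2$. The failure probability is $Z_n$ for $H=\Gamma^q$, where $f$ equals $p_r^g$ on balanced vectors and zero elsewhere. Thus $P_j(0)=K_j(\Gamma)$.

The code is pairwise uniform. The number $p^8\|P_2\|_4^4$ is the probability that the eight edges of a copy of $K_{2,4}$ all separate, so $\|P_2\|_4=e^{o(q)}$ by Lemma~\ref{lem:entropy}. Hence Lemma~\ref{lem:gas} applies to $f$. It also applies to the constant function $p$, whose partition function we call $\Xi_0$. Subtracting the two estimates and using Lemma~\ref{lem:K}, we get
\[\ln\frac{\Xi_0(z)}{\Xi(z)}=\frac q{2r}\bigl(h_r(\beta)+o(1)\bigr),\qquad h_r(\beta)=\ln(1+\beta)-\beta+\frac{\beta^2}2-(1-e^{-1/(2r)})\frac{\beta^3}3 .\]

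Let $N$ take the value $n$ with probability proportional to $(1-p)^{\binom n2}z^n/n!$. Then
\[\E\bigl[Z_N(1-p)^{-\binom N2}\bigr]=\Xi(z)/\Xi_0(z),\qquad\E N=(1+o(1))\beta/p .\]
By Markov's inequality, $N\le(1+1/q)\E N$ with probability at least $1/(q+1)$. So some $n\le(1+o(1))\beta/p$ satisfies $Z_n\le(q+1)(1-p)^{\binom n2}\Xi(z)/\Xi_0(z)$. If $h_r(\beta)>0$, Lemma~\ref{lem:concat} yields
\[R_q\ge B_q+\Bigl(\frac{h_r(\beta)}{r\beta^2\ln2}-o(1)\Bigr)p^2 .\]
As $\beta\to1$, the constant tends to $0.0894\ldots$ for $r=1$ and to $0.0861\ldots$ for $r=2$. Both limits exceed $1/12$, so it remains to fix $\beta$ close to one.
\end{proof}

\section{Proof of Theorem~\ref{thm:power}}\label{sec:power}

The factor $e^{-1/(2r)}$ in Lemma~\ref{lem:K} reduced the gain in Section~\ref{sec:large}. We avoid this loss with a code in which a typical dependent triple is dependent only on a small quotient of the alphabet.

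\subsection{The code and an auxiliary model}

Let $q=s^m$, and fix $\omega_0>2$. Choose $Q=s^n$ so that $\omega:=Qqp$ lies in $[\omega_0,s\omega_0)$. Then $n=\Theta(q)$, so $n\ge2m$ for large $q$. Implied constants may depend on $s$ and $\omega_0$.

Write $\F_Q=\F_s(\theta)$, and let $U$ be the $\F_s$-span of $1,\theta,\dots,\theta^{m-1}$. The alphabet is $G=\operatorname{Hom}(U,\F_s)$, and we identify $\widehat G$ with $U$. Define the linear surjection $\pi\colon\F_Q\to G$ by $\pi(w)(b)=\operatorname{Tr}(bw)$. The inner word is
\[\bigl(\pi(x+ty)\bigr)_{t\in\F_Q},\qquad x,y\text{ independent and uniform in }\F_Q .\]
Its projection onto $J\subseteq\F_Q$ is uniform on the annihilator of the space of \emph{relations}
\[\cR_J=\Bigl\{b\in U^J:\sum_{t\in J}b_t=0,\ \sum_{t\in J}tb_t=0\Bigr\}.\]
A nonzero relation has at least three nonzero entries, so the code is pairwise uniform.

Sample $q$ words, with parameters $(x_a,y_a)$. Let $E_t$ be the event that $t$ separates them, and let $E_J=\bigcap_{t\in J}E_t$. Fourier expansion gives
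\begin{equation}\label{eq:KJ}
\Prb(E_J)=p^{|J|}K_J,\qquad K_J=\sum_{u\in\cR_J^q}\prod_{t\in J}\lambda(u_t),
\end{equation}
where $u_t\in U^q$ lists the $t$th entries of the $q$ relations.

Put $X=\sum_ax_a$ and $Y=\sum_ay_a$, and call $t$ \emph{active} if $\pi(X+tY)=0$. Given $X$ and $Y$, let $E'_t$ be independent events, of probability $qp$ for active $t$ and zero otherwise. Since $(X,Y)$ is uniform,
\begin{equation}\label{eq:aux}
\Prb(E'_J)=p^{|J|}|\cR_J| .
\end{equation}
Let $F$ and $F'$ be the probabilities that no $E_t$, respectively no $E'_t$, occurs. If $Y\ne0$, exactly $Q/q$ coordinates are active. Since $\Prb(Y=0)=1/Q$ and $(1-qp)^{Q/q}\ge1-Qp$,
\begin{equation}\label{eq:Fprime}
F'\le(1-qp)^{Q/q}+p=(1-p)^Q-\Bigl(\frac\omega2-1+o(1)\Bigr)p .
\end{equation}
The last step uses $Qp\to0$ and $Q(q-1)p^2=(\omega+o(1))p$.

\subsection{The sieve}

\begin{lemma}\label{lem:sieve}
We have $F-F'=o(p)$.
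\end{lemma}

\begin{proof}
Order $\F_Q$ arbitrarily. Call $J$ \emph{independent} if $\cR_J=0$. Call it \emph{critical} if it is not independent but $J\setminus\{\max J\}$ is. Every set that is not independent has a unique critical initial segment. Grouping the terms of inclusion--exclusion by this segment, as in the combinatorial sieve \cite[Chapter 6]{FI}, gives
\[F=\sum_{J\text{ independent}}(-p)^{|J|}+\sum_{J\text{ critical}}(-1)^{|J|}\Prb(E_J\cap N_J).\]
Here $N_J$ is the event that no $E_t$ with $t>\max J$ occurs. The same identity holds with primes. It therefore suffices to show that
\begin{equation}\label{eq:goal}
\sum_{J\text{ critical}}\bigl|\Prb(E_J\cap N_J)-\Prb(E'_J\cap N'_J)\bigr|=o(p).
\end{equation}

If $J$ is critical, then $\cR_J$ injects into its last coordinate, so $|\cR_J|\le q$. Also $q^{|J|-1}\le Q^2$, so $|J|\le k_1$ for some $k_1=\Theta(q/\ln q)$.

For any set $I$ and any $t\notin I$, a relation on $I\cup\{t\}$ with $b_t\ne0$ is determined, together with $t$, by its restriction to $I$. Hence there are at most $q^{|I|}$ such pairs $(t,b)$. Using $|\cR_J|\le2(|\cR_J|-1)$, we deduce
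\begin{equation}\label{eq:weight}
\sum_{J\text{ critical},\ |J|=k}p^k|\cR_J|\le\frac{2p^k(Qq)^{k-1}}{(k-1)!}=\frac{2p\,\omega^{k-1}}{(k-1)!}.
\end{equation}

Call a critical set \emph{pure} if every coordinate projection of $\cR_J$ is zero or injective, and \emph{mixed} otherwise.

\begin{claim}\label{cl:mixed}
The sum of $\Prb(E_J)+\Prb(E'_J)$ over mixed sets is $o(p)$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:mixed}]
Let $J$ be mixed and $t_0=\max J$. Choose $t_1$ whose projection is neither zero nor injective. Put $\cR_0=\cR_J$ and $\cR_i=\{b\in\cR_{i-1}:b_{t_i}=0\}$. As long as $\cR_{i-1}\ne0$, choose $t_i\ne t_0$ whose projection is nonzero on $\cR_{i-1}$. This is possible because nonzero relations have at least three nonzero entries. There are between two and $m$ steps, and the indices $g_i=|\cR_{i-1}/\cR_i|\ge2$ have product at most $q$. So each $g_i$ is at most $q/2$, and at most one exceeds $\sqrt q$.

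The function $\lambda^2$ is the Fourier transform of a probability measure. Hence, for a subspace $W\le U$, its sum over any coset of $W^q$ is at most its sum over $W^q$, which is $K_2(\widehat W)$. Summing successively over the quotients $(\cR_{i-1}/\cR_i)^q$, starting with the last, and using Lemma~\ref{lem:K}, we get
\[\sum_{u\in\cR_J^q}\prod_{i\ge1}\lambda(u_{t_i})^2\le\frac{2^{-q/2}}p(q+1)^{m\sqrt q}.\]
Also $\sum_u\lambda(u_{t_0})^2\le1/p$. By the Cauchy--Schwarz inequality, $K_J\le2^{-q/4}e^{o(q)}/p$. The same bound holds for $|\cR_J|\le q$.

A mixed set has two relations that are linearly independent over $\F_Q$, since one of them vanishes at $t_1$ and the other does not. Each such pair in $U^k$ imposes two independent linear equations on the $k$ elements of $J$. So there are at most $q^{2k}Q^{k-2}/k!$ mixed $k$-sets, and the sum in the claim is at most
\[\frac{2^{-q/4}e^{o(q)}}{pQ^2}\sum_{k\le k_1}\frac{(\omega q)^k}{k!}.\]
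Here $1/(pQ^2)=O(q^2p)$, and the last sum is at most $(e\omega q/k_1)^{k_1}=e^{o(q)}$.
\end{proof}

\begin{claim}\label{cl:pure}
For large $q$, every pure set satisfies $K_J\le2|\cR_J|$. The sum of $|\Prb(E_J)-\Prb(E'_J)|$ over pure sets is $o(p)$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:pure}]
Let $h\ge3$ be the number of injective projections of $\cR_J$, and let $\Gamma$ be the dual group of $\cR_J$. Each injective projection induces a surjection $G\to\Gamma$, which sends a uniform permutation of $G$ to a uniform balanced vector. Thus $K_J=K_h(\Gamma)$ by \eqref{eq:KJ}. Lemma~\ref{lem:K} gives $K_J\le2|\cR_J|$ and
\[\bigl|K_J-|\cR_J|\bigr|\le o(1)|\cR_J|+\mathbf 1_{\{h=3\}}\frac{|\cR_J|^2}{2q}.\]
By \eqref{eq:weight}, the first term contributes $o(p)$. The second contributes at most
\begin{equation}\label{eq:triples}
\frac{2p^3(1+p)^Q}q\sum_{|T|=3}(|\cR_T|-1)^2 .
\end{equation}

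For $T=\{t_1,t_2,t_3\}$, the relations correspond to the pairs $(b,c)\in U^2$ with $b(t_2-t_1)+c(t_3-t_1)=0$. Given $t_1$, $t_2$ and a nonzero pair, $t_3$ is determined. Hence the sum over $T$ is at most $Q^2$ times the number of solutions of $bc'=b'c$ in $U\setminus\{0\}$.

Since $n\ge2m$, this equation is an identity between polynomials in $\theta$ over $\F_s$. So $(b,c)=w(v,v')$ and $(b',c')=w'(v,v')$ for polynomials $w,w',v,v'$ with $v,v'$ coprime. If $\max\{\deg v,\deg v'\}=i$, there are at most $s^{2i+2}s^{2(m-i)}$ choices. The number of solutions is thus at most $ms^2q^2$, and \eqref{eq:triples} is $O(mQ^2qp^3)=O(pm/q)=o(p)$.
\end{proof}

It remains to remove the events $N_J$ and $N'_J$ for pure $J$. Fix $k_0$. By \eqref{eq:weight} and Claim~\ref{cl:pure}, pure sets with more than $k_0$ elements contribute $O(p\sum_{k\ge k_0}\omega^k/k!)$ to \eqref{eq:goal}.

Now let $|J|=k\le k_0$ and $t\notin J$. If no relation on $J\cup\{t\}$ involves $t$, then $\Prb(E_J\cap E_t)=p\,\Prb(E_J)$. There are at most $q^k$ other values of $t$, and for them $\Prb(E_J\cap E_t)\le p^{k+1}e^{o(q)}$ by Lemma~\ref{lem:entropy}. Hence
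\[\Prb(E_J\setminus N_J)\le Qp\,\Prb(E_J)+q^kp^{k+1}e^{o(q)}=o(p^k|\cR_J|).\]
The same bound holds with primes, by \eqref{eq:aux}. By \eqref{eq:weight}, these errors sum to $o(p)$. Combining this with the two claims, and letting first $q$ and then $k_0$ tend to infinity, proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
By \eqref{eq:Fprime} and Lemma~\ref{lem:sieve}, $F\le(1-p)^Q-(\omega/2-1-o(1))p$. Since $Q(q-1)\le\omega/p$, Lemma~\ref{lem:concat} gives
\[R_q\ge B_q+\Bigl(\frac12-\frac1{\omega_0}-o(1)\Bigr)\frac{p^2}{\ln2}.\]
As $\omega_0$ is arbitrary, the inequality in the theorem follows. The second form of the bound comes from expanding the two logarithms to second order.
\end{proof}

\section{Concluding remarks}\label{sec:end}

The constant in Theorem~\ref{thm:power} is the most that the auxiliary model can give. Each of $\ell$ coordinates is active with probability $1/q$, so Jensen's inequality yields $F'\ge(1-qp)^{\ell/q}$. This limits our argument only, and is not an upper bound on $R_q$. It suggests the following weaker form of \cite[Problem 8.1]{LS}.

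\begin{problem}
Is $(R_q-B_q)/p_q^2$ unbounded?
\end{problem}

We also do not know whether the constant $1/(2\ln2)$ is attainable for prime $q$. Finally, the thresholds in Theorems~\ref{thm:large} and~\ref{thm:power} are not specified. An explicit version of Lemma~\ref{lem:K} would be the main step towards an increment $cp_q^2$, with an explicit $c>0$, for every $q\ge3$.

\end{document}
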